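\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{A Short Proof of the High Dimensional Limit of a Nonlinear Contrastive Learning Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short, complete proof of the theorem of Meng and Wang that the weight distribution of a one-layer contrastive model, trained by online stochastic gradient descent, follows a McKean--Vlasov partial differential equation (PDE) in high dimension. Outside a subspace of fixed dimension, the stochastic gradient is exactly a Gaussian vector times an independent scalar. Its accumulated noise can therefore be read from independent Brownian motions that share one clock, and Gronwall's inequality finishes the proof. No tightness argument, exchangeability or estimate on higher moments of the weights is needed. The convergence holds in Wasserstein distance, uniformly on bounded time intervals. The argument also extends to ReLU activations and to non-Gaussian augmentation noise.
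\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrastive} learning trains a network to respond similarly to two perturbed views of one sample. Meng and Wang \cite{mw} studied a one-layer model of this procedure under one-pass stochastic gradient descent (SGD). Their main theorem states that the joint empirical measure of the weights and the features converges to the unique solution of a nonlinear PDE. They obtain the coefficients by expanding the mean and variance of each coordinate's increment. They omit the convergence proof, noting that it is long and requires control of higher moments.

One line of work proves such limits by compactness: it establishes tightness of the measure-valued process, identifies the limit points, and shows uniqueness. This route is outlined in \cite{wl} and developed for exchangeable Markov chains by Wang, Mattingly and Lu \cite{wml}, the closest rigorous work. They assume bounded fourth moments and a Lipschitz regularizing force. They verify their hypotheses for regression and defer the verification for their normalized algorithm. A recent analysis of independent component analysis \cite{gdd} also goes through exchangeability and uniform bounds. A second line follows finitely many order parameters \cite{ss,bgj,gj}, whose equations need not close under a nonquadratic regularizer. Fan and Wang \cite{fw} allow such regularizers in multi-pass SGD, through a reduction to approximate message passing.

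In this work, we couple the weights directly to the limiting diffusion. The contributions are the following.
\begin{itemize}
\item One exact representation of the gradient replaces the coordinatewise expansions of \cite{mw}.
\item A Brownian coupling and Gronwall's inequality replace tightness and the identification of limit points. The only bound needed on the weights is the normalization built into the algorithm.
\item The same comparison covers nonsmooth activations and non-Gaussian noise.
\end{itemize}

The ingredients have a long history. Splitting Gaussian data along the weights and the features underlies the order-parameter equations of \cite{ss,bgj}. Comparison with independent particles driven by the same noise is the coupling method of \cite{sz}. Treating an equation with additive noise as a Lipschitz function of the noise path goes back to Tanaka \cite{ta}; see also \cite{cdfm}. What we add is the coupling that makes these tools apply to the SGD iterates themselves.

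Section \ref{sec:model} recalls the model, and Section \ref{sec:dyn} states the theorem. Section \ref{sec:ana} gives two extensions, and Section \ref{sec:con} concludes. The main proof is in Section \ref{sec:proof} of the supplementary material, and the extensions are proved in Section \ref{sec:ext}.

\section{Models for the Analysis}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm and $\|x\|=|x|/\sqrt N$ for $x\in\R^N$.

\subsection{Data Model}

The feature matrix $U\in\R^{N\times d}$ has rows $u_i^\top$ and satisfies $U^\top U=NI$. A sample and its two views are
\[
x=\tfrac1{\sqrt N}Uc+a,\qquad x^{(\ell)}=x+\gamma^{(\ell)},\quad \ell=1,2.
\]
Here $c\sim P_c$ and $a\sim\cN(0,I-UU^\top/N)$. The pairs $\gamma_i=(\gamma^{(1)}_i,\gamma^{(2)}_i)$ are i.i.d.\ and centered, with covariance $\Sigma$. The variables $c,a,\gamma$ are independent and are drawn afresh for each sample.

\subsection{One-Layer Model and Training Rule}

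Each step uses a new batch $x_1,\dots,x_m$ and the loss
\[
F(w)=-\frac1m\sum_{b=1}^m\big(y_b^{(1)}-\bar y^{(1)}\big)\big(y_b^{(2)}-\bar y^{(2)}\big),\qquad y_b^{(\ell)}=\sigma\big(w^\top x_b^{(\ell)}/\sqrt N\big).
\]
Starting from $\|w_0\|=1$, the weights follow
\begin{equation}\label{eq:sgd}
\tilde w_k=w_k-\tau\nabla F(w_k)-\tfrac\tau N\phi(w_k),\qquad w_{k+1}=\tilde w_k/\|\tilde w_k\|,
\end{equation}
where $\phi$ acts entrywise. If $\tilde w_k=0$, we set $w_{k+1}=w_k$. The parameters $d$, $m$ and $\tau>0$ are fixed as $N\to\infty$.

\section{High-dimensional Training Dynamics}\label{sec:dyn}

\subsection{Assumptions}

A.1 \emph{One channel, population mean.} As in \cite{mw}, there is one output channel. The mean $\bar y^{(\ell)}=\E[y_b^{(\ell)}\mid w,U]$ is held constant when $F$ is differentiated. Everything below also holds for the variant $\bar y^{(\ell)}=0$.

A.2 \emph{Data.} All moments of $P_c$ are finite, and $\gamma_i\sim\cN(0,\Sigma)$ with $\Sigma$ possibly singular.

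A.3 \emph{Regularity.} The function $\phi$ is Lipschitz, and $\sigma$ is $C^3$ with polynomially bounded derivatives.

A.4 \emph{Initialization.} The empirical measure of the pairs $(w_{0,i},u_i)$ converges in probability to a deterministic $\mu_0$ in the quadratic Wasserstein distance $W_2$. If $(w_0,U)$ is random, the data model is understood conditionally on it.

The statement in \cite{mw} leaves regularity and initialization implicit. Our condition on $\phi$ is that of \cite{wml,gdd}. A.4 follows from weak convergence with bounded fourth moments. It also holds for i.i.d.\ rows with $\E w^2=1$ and $\E uu^\top=I$, after rescaling $w_0$ and orthonormalizing $U/\sqrt N$. Gaussian noise is implicit in \cite{mw} as well, since the derivation there gives $w^\top\gamma^{(\ell)}/\sqrt N$ the law of a single noise entry. Section \ref{sec:ana} relaxes the conditions on $\sigma$ and on the noise.

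\subsection{Order Parameters}

Let $\cS$ be the set of probability measures $\nu$ on $\R\times\R^d$ with $\int w^2d\nu=1$ and $\int uu^\top d\nu=I$. It is complete and bounded in $W_2$, and it contains the empirical measures
\[
\mu_t^N=\frac1N\sum_{i=1}^N\delta_{(w_{\lfloor Nt\rfloor,i},\,u_i)}.
\]
The order parameters of $\nu$ are
\[
q=\int wu\,d\nu,\qquad r=\int w\phi(w)\,d\nu,\qquad s=\sqrt{1-|q|^2},\qquad p=(q,s)\in\R^{d+1}.
\]
All of them are Lipschitz on $\cS$. For $q$ and $r$, apply Cauchy--Schwarz in an optimal coupling. For $s$, apply the triangle inequality to $s=(\int(w-u^\top q)^2d\nu)^{1/2}$.

\subsection{PDE for the Joint Distribution}

Let $\langle\cdot\rangle$ average over independent $c\sim P_c$, $e\sim\cN(0,1)$ and a pair of scalars $(\gamma^{(1)},\gamma^{(2)})\sim\cN(0,\Sigma)$. Put $\Theta_\ell=q^\top c+se+\gamma^{(\ell)}$, $\bar y^{(\ell)}=\langle\sigma(\Theta_\ell)\rangle$ and
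\[
f_{12}=-2\big(\sigma(\Theta_1)-\bar y^{(1)}\big)\sigma'(\Theta_2),\qquad
f_{21}=-2\big(\sigma(\Theta_2)-\bar y^{(2)}\big)\sigma'(\Theta_1).
\]
With $f=f_{12}+f_{21}$, $f'=(\partial_{\Theta_1}+\partial_{\Theta_2})f$ and $K_{\ell\ell'}=1+\Sigma_{\ell\ell'}$, define
\begin{equation}\label{eq:coef}
\begin{aligned}
g&=\tfrac\tau2\big(\langle cf\rangle-q\langle f'\rangle\big),&
\Lambda&=\tfrac{\tau^2}{4m}\big\langle K_{22}f_{12}^2+K_{11}f_{21}^2+2K_{12}f_{12}f_{21}\big\rangle,\\
\alpha&=q^\top g+\tau r-\tfrac12\Lambda,&\qquad
\Gamma(w,u;\nu)&=\alpha w-u^\top g-\tau\phi(w).
\end{aligned}
\end{equation}
The limiting equation, with coefficients evaluated at $P_t$, is
\begin{equation}\label{eq:pde}
\partial_tP_t=-\partial_w[\Gamma P_t]+\tfrac12\Lambda\,\partial_w^2P_t.
\end{equation}
Since $u$ may be discrete, we read it weakly. A \emph{solution} is a weakly continuous curve of probability measures $\mu_t$, with locally bounded second moments and $|q(\mu_t)|\le1$, such that
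\begin{equation}\label{eq:weak}
\int\psi\,d\mu_t-\int\psi\,d\mu_0=\int_0^t\!\!\int\Big[\Gamma(w,u;\mu_v)\,\partial_w\psi+\tfrac12\Lambda(\mu_v)\,\partial_w^2\psi\Big]d\mu_v\,dv
\qquad\text{for all }\psi\in C_c^\infty .
\end{equation}

\begin{theorem}\label{thm:main}
Under A.1--A.4, equation \eqref{eq:pde} has exactly one solution $(\mu_t)_{t\ge0}$ starting from $\mu_0$. It lies in $\cS$, and for every $T<\infty$,
\[
\lim_{N\to\infty}\E\sup_{t\le T}W_2(\mu_t^N,\mu_t)^2=0 .
\]
If $\mu_0$ has a density, then every $\mu_t$ has a density $P_t$.
\end{theorem}

This is Theorem 1 of \cite{mw}, with weak convergence strengthened to $W_2$ convergence. In particular, $q$ and $r$ converge uniformly on $[0,T]$. We have corrected two misprints. The sign of $g$ is reversed in the statement in \cite{mw}; ours is the sign used in the proof of Proposition 3 there. Also, $\sigma'$ in $f_{12}$ and $f_{21}$ is evaluated on the opposite branch, as in the supplement of \cite{mw}.

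\subsection{ODEs for the Cosine Similarity}

Theorem 2 of \cite{mw} is an immediate consequence.

\begin{theorem}
If in addition $\phi$ is linear, then $\dot q=(q^\top g-\frac12\Lambda)q-g$.
\end{theorem}
\begin{IEEEproof}
Testing \eqref{eq:weak} with cutoffs of $wu$ gives $\dot q=\alpha q-g-\tau\int u\phi(w)\,d\mu_t$. For linear $\phi$, the integral equals $rq$.
\end{IEEEproof}

\section{Analysis of the Assumptions}\label{sec:ana}

\subsection{The activation need not be smooth}

Some experiments in \cite{mw} use ReLU, for which $f'$ is not a function. For smooth $\sigma$, Gaussian integration by parts gives $\langle ef\rangle=s\langle f'\rangle$. In general, we take this identity as the definition of $\langle f'\rangle$ when $s>0$.

\begin{prop}\label{prop:relu}
Suppose $|q(\mu_0)|<1$. Then Theorem \ref{thm:main} holds for every nonconstant, locally Lipschitz $\sigma$ with polynomially bounded derivative. Solutions are now required to satisfy $\sup_{t\le T}|q(\mu_t)|<1$ for each $T$.
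\end{prop}

\subsection{Only the covariance of the noise matters}

\begin{prop}\label{prop:univ}
Let $\gamma_i$ have any centered law with covariance $\Sigma$ and all moments finite. Let $\sigma$ be $C^5$ with polynomially bounded derivatives. Then Theorem \ref{thm:main} holds with the same coefficients \eqref{eq:coef}.
\end{prop}

Thus the noise inside $\langle\cdot\rangle$ is Gaussian even when the injected noise is not.

\section{Conclusion}\label{sec:con}

The PDE limit of \cite{mw} follows from an exact description of one gradient step, a Brownian coupling and Gronwall's inequality. The two extensions are proved separately, and we do not claim their combination. As in \cite{wml,gdd}, a discontinuous $\phi$ is not treated.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S-\Roman{section}}
\renewcommand{\thesectiondis}{S-\Roman{section}.}
\renewcommand{\theequation}{S-\arabic{equation}}

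\section*{Supplementary Material}

Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:ext} proves the two extensions and is not needed for the theorem.

We may assume that $(w_0,U)$ is deterministic. Indeed, every subsequence has a further subsequence along which A.4 holds almost surely, and we can then condition on $(w_0,U)$ and use bounded convergence. Constants $C$ depend only on the model and on $T$. We use the standard fact that $W_2$ convergence on a Polish space is equivalent to weak convergence together with convergence of second moments \cite[Theorem 6.9]{vi}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Exact form of one training step}

Fix the current weight $w$, let $\nu$ be the empirical measure of $(w,U)$, and let $w^+$ be the next iterate. Write $\Gamma(w,U;\nu)$ for the vector with entries $\Gamma(w_i,u_i;\nu)$. The notation $Y=O(\epsilon)$ means $\E\|Y\|^j\le C_j\epsilon^j$ for every $j\geq1$, uniformly in $N$ and $w$, with $|Y|$ in place of $\|Y\|$ for scalars. By H\"older's inequality, such bounds can be multiplied.

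\begin{claim}\label{cl:step}
There are a random vector $\xi$, whose law does not depend on $N$ or $w$, and a function $\lambda(p,\xi)\ge0$ with
\begin{equation}\label{eq:lam}
\E\lambda(p,\xi)=\Lambda,\qquad \E\big(\sqrt{\lambda(p,\xi)}-\sqrt{\lambda(p',\xi)}\big)^2\le C|p-p'|^2,
\end{equation}
such that $w^+$ can be generated from $\xi$ and an independent $Z\sim\cN(0,I_N)$. With $\eta=\sqrt{\lambda(p,\xi)}\,Z$, it satisfies
\begin{equation}\label{eq:step}
w^+=w+\tfrac1N\Gamma(w,U;\nu)+\tfrac1{\sqrt N}\eta+\varepsilon,\qquad \varepsilon=O(N^{-1}),\qquad \|\E\varepsilon\|\le CN^{-3/2}.
\end{equation}
\end{claim}

\begin{IEEEproof}
\emph{Gradient.} We have $-\tau\nabla F=G/\sqrt N$, where
\[
G=-\frac{\tau}{2m}\sum_{b=1}^m\big(f_{12,b}\,x_b^{(2)}+f_{21,b}\,x_b^{(1)}\big)
\]
and $f_{12,b},f_{21,b}$ are evaluated at $\Theta_\ell=w^\top x_b^{(\ell)}/\sqrt N$. Append a column to $U/\sqrt N$ to obtain an $N\times(d+1)$ matrix $H$ with orthonormal columns and $w=\sqrt NHp$. Put $\Pi=I-HH^\top$, and let $\xi$ be the list of the projections
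\[
\xi_b^{(\ell)}=H^\top x_b^{(\ell)}=(c_b,e_b)+H^\top\gamma_b^{(\ell)} .
\]
Here $e_b\sim\cN(0,1)$, and the $d+1$ projected noise pairs are i.i.d.\ $\cN(0,\Sigma)$. So the law of $\xi$ is fixed. The preactivations $\Theta_\ell=p^\top\xi_b^{(\ell)}$ have the law used in $\langle\cdot\rangle$.

The vectors $\Pi x_b^{(\ell)}$ are centered Gaussian, independent of $\xi$ and independent across $b$, with cross-covariances $K_{\ell\ell'}\Pi$. Given $\xi$, the vector $\Pi G$ is a fixed linear combination of them, and $h=H^\top G$ is fixed. We may therefore generate $G$ as
\begin{equation}\label{eq:exact}
G=Hh+\sqrt\lambda\,\Pi Z,\qquad
\lambda=\frac{\tau^2}{4m^2}\sum_{b=1}^m\big(K_{22}f_{12,b}^2+K_{11}f_{21,b}^2+2K_{12}f_{12,b}f_{21,b}\big).
\end{equation}
Clearly $\E\lambda=\Lambda$. Moreover, $\sqrt\lambda$ is a seminorm of $(f_{12,b},f_{21,b})_b$, and this vector is Lipschitz in $p$ with a constant polynomial in $|\xi|$. This proves \eqref{eq:lam}.

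To find $\E h$, note that the part of $H^\top\gamma_b^{(\ell)}$ orthogonal to $p$ is centered and independent of the preactivations. Hence $\E h$ equals $-\frac\tau2\langle(c,e)f\rangle$ plus a multiple of $p$. Since $\langle ef\rangle=s\langle f'\rangle$, we get $\E h=-(g,0)+\kappa p$ for some scalar $\kappa$. Also $|h|=O(1)$ and $\lambda=O(1)$. Thus \eqref{eq:exact} gives $\eta=O(1)$ and
\begin{equation}\label{eq:facts}
G=\eta+O(N^{-1/2}),\quad \frac{w^\top G}{\sqrt N}=O(1),\quad \sqrt N\,\E G=-Ug+\kappa w,\quad \E\|G\|^2=\Lambda+O(N^{-1}).
\end{equation}

\emph{Normalization.} Let $\rho=\|\tilde w\|$ and $\beta=w^\top G/\sqrt N-\tau r+\frac12\|G\|^2$. Expanding the square gives $\rho^2=1+2\beta/N+O(N^{-3/2})$. Since $|\rho-1|\le|\rho^2-1|$,
\[
\rho-1=\tfrac12(\rho^2-1)-\tfrac12(\rho-1)^2=\beta/N+O(N^{-3/2}).
\]
Now use the identity $w^+=\tilde w-(\rho-1)w^+$, in which $\|w^+\|=1$. It gives first $w^+-w=O(N^{-1/2})$, and then
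\[
w^+-w=\tfrac1{\sqrt N}G-\tfrac1N\big(\beta w+\tau\phi(w)\big)+O(N^{-3/2}).
\]
By \eqref{eq:facts}, this is $\eta/\sqrt N+O(N^{-1})$, and $\E\beta=\kappa-\alpha+O(N^{-1})$. So $\kappa$ cancels in the mean, which is $\Gamma/N+O(N^{-3/2})$. As $\E\eta=0$, this proves \eqref{eq:step}.
\end{IEEEproof}

\subsection{The limiting equation}

The coefficient $g$ is Lipschitz in $p$ by A.3, and $\sqrt\Lambda$ is Lipschitz in $p$ by \eqref{eq:lam}. Hence $\alpha$, $g$ and $\sqrt\Lambda$ are bounded and Lipschitz on $\cS$. For a continuous curve $\nu$ in $\cS$, let $X^\nu$ solve
\begin{equation}\label{eq:sde}
dX_t=\Gamma(X_t,u;\nu_t)\,dt+\sqrt{\Lambda(\nu_t)}\,dB_t,\qquad (X_0,u)\sim\mu_0,
\end{equation}
where $B$ is a Brownian motion independent of $(X_0,u)$.

\begin{claim}\label{cl:pde}
Equation \eqref{eq:pde} has a unique solution $\mu$ starting from $\mu_0$. It is a continuous curve in $\cS$, and $\mu_t=\Law(X_t^\mu,u)$.
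\end{claim}

\begin{IEEEproof}
\emph{Existence.} For $t\le1$, It\^o's isometry and Gronwall's inequality give
\[
\E(X_t^\nu-X_0)^2\le Ct,\qquad \E(X_t^\nu-X_t^{\nu'})^2\le Ct\sup_{v\le t}W_2(\nu_v,\nu_v')^2 .
\]
Put $n_t=(\E (X_t^\nu)^2)^{1/2}$. For a small $t_0$ that does not depend on $\mu_0\in\cS$, we have $n_t\in[\frac12,\frac32]$ on $[0,t_0]$, and the map $\nu\mapsto(\Law(X_t^\nu/n_t,u))_t$ is a contraction of $C([0,t_0],\cS)$. At its fixed point,
\[
\tfrac{d}{dt}n_t^2=2\alpha\,\E X_t^2-2g^\top\E[uX_t]-2\tau\,\E[X_t\phi(X_t)]+\Lambda .
\]
With $X_t/n_t$ in place of $X_t$, the right side would be $2\alpha-2q^\top g-2\tau r+\Lambda=0$. Its absolute value is therefore at most $C|n_t-1|\le C|n_t^2-1|$, so $n_t\equiv1$. By It\^o's formula, the fixed point solves \eqref{eq:weak}. Restarting at $t_0,2t_0,\dots$ gives a global solution.

\emph{Uniqueness.} Let $\nu$ be any solution. Testing with cutoffs of $uu^\top$ and $w^2$ shows that $\int uu^\top d\nu_t=I$ and that $y_t=\int w^2d\nu_t-1$ obeys $\dot y=2\alpha y$. So $y\equiv0$, and $\nu$ is a continuous curve in $\cS$. It suffices to show that $\nu_t=\Law(X_t^\nu,u)$, for then $\nu$ is the fixed point above.

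Both curves solve the linear equation obtained by freezing the coefficients along $\nu$, so we can use the usual duality argument. Fix $t$ and $\psi\in C_c^\infty$. Replace the term $\phi(w)$ in \eqref{eq:sde} by a mollification $\phi_\epsilon(w)$ with $|\phi_\epsilon-\phi|\le\epsilon$. For this smoothed equation, set $\psi_v(w,u)=\E[\psi(X_t,u)\mid X_v=w]$. The noise is additive, so the derivatives of the flow in $(w,u)$ solve linear ODEs with bounded coefficients. Thus $\psi_v$ has bounded spatial derivatives, and $|\partial_w\psi_v|\le C_\psi$ uniformly in $\epsilon$. After a cutoff, $\psi_v$ is an admissible time-dependent test function. By the backward Kolmogorov equation, either curve $\nu'$ satisfies
\[
\Big|\int\psi\,d\nu_t'-\int\psi_0\,d\mu_0\Big|=\tau\Big|\int_0^t\!\!\int(\phi_\epsilon-\phi)\,\partial_w\psi_v\,d\nu_v'\,dv\Big|\le \tau tC_\psi\epsilon .
\]
Letting $\epsilon\to0$ shows that the two curves agree.
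\end{IEEEproof}

\subsection{Coupling with Brownian motions}

Put $A(t)=\int_0^t\Lambda(\mu_v)\,dv$, $w(t)=w_{\lfloor Nt\rfloor}$ and $D(t)=W_2(\mu_t^N,\mu_t)$. Let $\pi=\mu_0\otimes\Law(B\circ A)$, a measure on $\R^{1+d}\times C[0,T]$, where $B$ is a scalar Brownian motion.

\begin{claim}\label{cl:couple}
The iterates can be constructed so that, for $t\le T$,
\begin{equation}\label{eq:rep}
w(t)=w_0+\int_0^t\Gamma(w(v),U;\mu_v^N)\,dv+V(t)+M_{\lfloor Nt\rfloor}+R(t),
\end{equation}
where
\begin{enumerate}
\item[(i)] $\sup_{t\le T}\|R(t)\|\to0$ in probability;
\item[(ii)] $M$ is a martingale with $M_0=0$ and $\E\|M_{k+1}-M_k\|^2\le \frac CN\,\E D(k/N)^2$;
\item[(iii)] $V$ is continuous, and $\pi^N=\frac1N\sum_i\delta_{(w_{0,i},u_i,V_i)}$ satisfies $W_2(\pi^N,\pi)\to0$ in probability.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
Take i.i.d.\ copies $\xi_k$ of $\xi$ and an independent standard Brownian motion $\mathbf B$ in $\R^N$. Define
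\[
\lambda_k^*=\lambda\big(p(\mu_{k/N}),\xi_k\big),\qquad A_k=\frac1N\sum_{j<k}\lambda_j^*,\qquad Z_k=\frac{\mathbf B(A_{k+1})-\mathbf B(A_k)}{\sqrt{\lambda_k^*/N}},
\]
using a fresh standard Gaussian vector for $Z_k$ when $\lambda_k^*=0$. Given all the $\xi_j$, the $Z_k$ are i.i.d.\ standard Gaussian vectors. We may therefore generate step $k$ from $(\xi_k,Z_k)$, as in Claim \ref{cl:step}. With $\lambda_k=\lambda(p(\mu^N_{k/N}),\xi_k)$, the accumulated noise is exactly
\[
\frac1{\sqrt N}\sum_{j<k}\eta_j=\mathbf B(A_k)+M_k,\qquad M_k=\frac1{\sqrt N}\sum_{j<k}\big(\sqrt{\lambda_j}-\sqrt{\lambda_j^*}\big)Z_j .
\]
Property (ii) follows from \eqref{eq:lam}.

Set $V=\mathbf B\circ A$ and sum \eqref{eq:step}. This gives \eqref{eq:rep} with a remainder of three terms. The first is the integral over the last incomplete step, of norm at most $C/N$. The second is $\sum_{j<k}\varepsilon_j$ with $k=\lfloor Nt\rfloor$. Separating the conditional means and using Doob's inequality gives $\E\max_{k\le NT}\|\sum_{j<k}\varepsilon_j\|^2\le C/N$.

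The third term is $\mathbf B(A_{\lfloor Nt\rfloor})-\mathbf B(A(t))$. The $\lambda_k^*$ are independent, with means $\Lambda(\mu_{k/N})$ and bounded variances, so $\sup_{t\le T}|A_{\lfloor Nt\rfloor}-A(t)|\to0$ in probability. When this supremum is at most $\epsilon\le1$, the squared norm of the third term is at most $\frac1N\sum_i\operatorname{osc}_i(\epsilon)^2$. Here $\operatorname{osc}_i$ is the modulus of continuity of $\mathbf B_i$ on $[0,A(T)+1]$. The mean of this bound does not depend on $N$ and tends to zero with $\epsilon$. This proves (i).

The paths $V_i$ are i.i.d. So for bounded continuous $\psi$, the variable $\int\psi\,d\pi^N$ has variance of order $1/N$, and its mean tends to $\int\psi\,d\pi$ by A.4. Countably many such $\psi$ determine weak convergence. The second moments converge by the law of large numbers, which proves (iii).
\end{IEEEproof}

\subsection{From the coupling to the PDE}\label{sec:finish}

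For $(w,u,V)\in\R^{1+d}\times C[0,T]$, let $x_t=\Phi_t(w,u,V)$ solve
\[
x_t=w+\int_0^t\Gamma(x_v,u;\mu_v)\,dv+V(t).
\]
By Gronwall's inequality, $\Phi_t$ is Lipschitz, uniformly in $t\le T$. By Claim \ref{cl:pde}, the map $(\Phi_t,u)$ sends $\pi$ to $\mu_t$. It sends $\pi^N$ to the empirical measure of $(X(t),U)$, where $X_i(t)=\Phi_t(w_{0,i},u_i,V_i)$. Writing $\Delta(t)=\|w(t)-X(t)\|$, we obtain
\[
D(t)\le\Delta(t)+CW_2(\pi^N,\pi).
\]
Subtract the equation for $X$ from \eqref{eq:rep}. Since $\|w(v)\|=1$ and $U^\top U=NI$, the two drifts differ in norm by at most $C(\Delta+D)$. Therefore
\[
\Delta(t)\le C\int_0^t\big(\Delta(v)+D(v)\big)dv+\|M_{\lfloor Nt\rfloor}\|+\|R(t)\| .
\]
Gronwall's inequality now gives
\[
\sup_{v\le t}D(v)\le C\max_{k\le Nt}\|M_k\|+C\epsilon_N,\qquad \epsilon_N=\min\Big\{1,\ W_2(\pi^N,\pi)+\sup_{v\le T}\|R(v)\|\Big\}.
\]
The truncation at $1$ is allowed because $\cS$ is bounded. By (i) and (iii), $\E\epsilon_N^2\to0$. Squaring, and using Doob's inequality with (ii), we get
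\[
\E\sup_{v\le t}D(v)^2\le C\int_0^t\E\sup_{v'\le v}D(v')^2\,dv+C\,\E\epsilon_N^2 .
\]
A second use of Gronwall's inequality yields $\E\sup_{t\le T}D(t)^2\le C\,\E\epsilon_N^2\to0$.

Finally, for fixed $(u,V)$ the map $w\mapsto\Phi_t(w,u,V)$ is bi-Lipschitz, because its equation can also be solved backward. So it preserves absolute continuity, and $\mu_t$ has a density whenever $\mu_0$ does. This completes the proof of Theorem \ref{thm:main}.\hfill$\blacksquare$

\section{Proofs for Section \ref{sec:ana}}\label{sec:ext}

\subsection{The activation need not be smooth}

\begin{IEEEproof}[Proof of Proposition \ref{prop:relu}]
\emph{Coefficients.} For $s>0$, the variable $z=q^\top c+se$ has a Gaussian density given $c$. Differentiating this density in $(q,s)$ shows that $\bar y^{(\ell)}$, $g$ and $\Lambda$ are Lipschitz on $\{s\ge\epsilon\}$ for each $\epsilon>0$. Since $\Sigma$ is positive semidefinite, $\Lambda\ge\frac{\tau^2}{4m}\langle f^2\rangle$. Moreover,
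\[
f=-2\,\partial_z\big[(\sigma(z+\gamma^{(1)})-\bar y^{(1)})(\sigma(z+\gamma^{(2)})-\bar y^{(2)})\big].
\]
If $\Lambda$ vanished at a point with $s>0$, this product would be constant in $z$ for almost every $\gamma$, and by continuity for $\gamma=0$. The continuous function $\sigma$ would then take at most two values and so be constant. Hence $\Lambda$ is bounded away from zero on $\{s\ge\epsilon\}$, and $\sqrt\Lambda$ is Lipschitz there.

\emph{Limiting equation.} If $s(\mu_0)\ge2\epsilon$, the contraction of Claim \ref{cl:pde} preserves the curves with $s\ge\epsilon$ for a time that depends only on $\epsilon$. So there is a unique solution for as long as $s$ stays away from zero.

Let $X,X'$ solve \eqref{eq:sde} along this solution, with the same $(X_0,u)$ and independent Brownian motions. Put
\[
\chi_t=\tfrac12\E(X_t-X_t')^2=\E\operatorname{Var}(X_t\mid X_0,u)\le\E(X_t-u^\top q)^2=s(\mu_t)^2 .
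\]
The quantities $r$ and $\Lambda$ are bounded, and Cauchy--Schwarz gives $|g|\le C\sqrt\Lambda/s$. By It\^o's formula, with constants independent of $\epsilon$,
\[
\dot\chi\ge\Lambda-C\chi-C\sqrt\Lambda\,\chi/s\ge\Lambda-C\chi-C\sqrt{\Lambda\chi}\ge\tfrac12\Lambda-C'\chi .
\]
Thus $\exp(C't)\chi_t$ is strictly increasing. So $s$ cannot approach zero in finite time, and the solution is global.

\emph{Coupling.} Let $2\epsilon=\min_{t\le T}s(\mu_t)$, and let $k_*$ be the first step with $s(\mu^N_{k/N})<\epsilon$. Before $k_*$, \eqref{eq:step} holds, because its proof used only polynomial growth and the identity $\langle ef\rangle=s\langle f'\rangle$. In Claim \ref{cl:couple}, take instead
\[
\lambda_k^*=\lambda_k\,\Lambda(\mu_{k/N})/\Lambda(\mu_{k/N}^N)\quad(k<k_*),\qquad\lambda_k^*=\Lambda(\mu_{k/N})\quad(k\ge k_*).
\]
Now $A_{k+1}$ is determined by $\xi_k$ and the earlier steps. By the strong Markov property of $\mathbf B$ at $A_k$, the pairs $(\xi_k,Z_k)$ are still i.i.d.\ with the required law.

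Given the past, $\lambda_k^*$ has mean $\Lambda(\mu_{k/N})$ and bounded variance, so the clock converges by Doob's inequality. For $k<k_*$, the conditional mean of $(\sqrt{\lambda_k}-\sqrt{\lambda_k^*})^2$ is
\[
\Big(\sqrt{\Lambda(\mu^N_{k/N})}-\sqrt{\Lambda(\mu_{k/N})}\Big)^2\le CD(k/N)^2 .
\]
The argument of Section \ref{sec:finish}, stopped at $k_*/N$, gives $\E\sup_{t\le T\wedge (k_*/N)}D(t)^2\to0$. If $k_*\le NT$, then $D(k_*/N)\ge\epsilon/C$, since $s$ is Lipschitz on $\cS$. The probability of this event therefore tends to zero. As $D$ is bounded, the proposition follows.
\end{IEEEproof}

\subsection{Only the covariance of the noise matters}

We follow the idea of \cite{gj} that universality holds while no coordinate carries a fixed fraction of the norm. We also use this form of the martingale central limit theorem \cite[Theorem 7.1.4]{ek}. Suppose that an array of $\R^2$-valued martingale differences $Y_k^N$ satisfies, for each $t$,
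\[
\sum_{k<Nt}\E|Y_k^N|^4\to0,\qquad \sum_{k<Nt}\E\big[Y_k^N(Y_k^N)^\top\mid\text{past}\big]\to A(t)I\quad\text{in probability},
\]
where $A$ is continuous and deterministic. Then the linearly interpolated partial sums converge in law, in the uniform norm on $[0,T]$, to two independent copies of $B\circ A$.

\begin{IEEEproof}[Proof of Proposition \ref{prop:univ}]
Claim \ref{cl:pde} and Section \ref{sec:finish} are unchanged, so it suffices to establish Claim \ref{cl:couple}.

\emph{One step.} Fix $w$ and put $\omega=w/\sqrt N$, $\iota=\max_i|\omega_i|\ge N^{-1/2}$ and $\zeta=\sum_i\omega_i\gamma_i\in\R^2$. All moments of such sums are bounded. Let $\psi$ be $C^3$ with polynomially bounded derivatives. Deleting one or two terms of $\zeta$ changes $\psi(\zeta)$ by $O(\iota)$. Moreover,
\begin{equation}\label{eq:lind}
\E\psi(\zeta)=\langle\psi(\gamma)\rangle+O(\iota),\qquad \E[\gamma_i\psi(\zeta)]=\omega_i\Sigma\,\E\nabla\psi(\zeta)+O(\omega_i^2).
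\end{equation}
The first relation is Lindeberg's argument: replacing $\gamma_i$ by a Gaussian pair costs $C|\omega_i|^3$, and $\sum_i|\omega_i|^3\le\iota$. The second is Taylor's formula in the $i$th term. We apply both with $(c,e)$ fixed; the constants are then polynomial in $(c,e)$.

Let $a_b'=\Pi x_b+He_b'$, with fresh $e_b'\sim\cN(0,I_{d+1})$. Then $a_b'\sim\cN(0,I_N)$ is independent of $(c_b,e_b,\gamma_b)$, and $x_b=a_b'+O(N^{-1/2})$. For any value $p'$ of the order parameter, define
\[
J(p')=-\frac\tau{2m}\sum_{b=1}^m\big[f_{12,b}\,(a_b'+\gamma_b^{(2)})+f_{21,b}\,(a_b'+\gamma_b^{(1)})\big],
\]
evaluated at $\Theta_\ell=p'^\top(c_b,e_b)+\zeta_b^{(\ell)}$ and $\bar y^{(\ell)}=\E\sigma(\Theta_\ell)$. By \eqref{eq:lind}, $|\E J_i(p')|\le C|\omega_i|$. The entries of $\eta(p')=J(p')-\E J(p')$ have bounded moments, and
\begin{equation}\label{eq:cov}
\E\|\eta(p)-\eta(p')\|^2\le C|p-p'|^2,\qquad \E[\eta_i(p')\eta_j(p')]=\Lambda(p')\,\delta_{ij}+O(\iota).
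\end{equation}
The first bound follows from the smoothness of $\sigma$. For the second, delete terms $i$ and $j$ from every $\zeta_b$. The factors $f_{12,b},f_{21,b}$ become independent of the entries they multiply, and \eqref{eq:lind} applies.

The first two relations of \eqref{eq:facts} hold with $\eta=\eta(p)$. The fourth holds with error $O(\iota)$, by \eqref{eq:cov}. For the third, write
\[
\E G=-\tfrac\tau2H\,\E[(c,e)f]+\E J(p).
\]
By \eqref{eq:lind}, $\E J(p)$ is a multiple of $\omega$, up to Euclidean norm $C(\sum_i\omega_i^4)^{1/2}\le C\iota$. In the other term, integrate by parts in $e$ and use \eqref{eq:lind} again. This gives $\sqrt N\,\E G=-Ug+\kappa w+O(\iota)$. The normalization step of Claim \ref{cl:step} now yields \eqref{eq:step} with $\|\E\varepsilon\|\le C\iota/N$.

\emph{No large coordinates.} Sum \eqref{eq:step} and measure each term in the norm $\max_i|x_i|/\sqrt N\le\|x\|$. By A.4, $\max_i(|w_{0,i}|+|u_i|)/\sqrt N\to0$. Let $S_k=N^{-1/2}\sum_{j<k}\eta_j$, where $\eta_j$ now denotes the vector $\eta(p)$ at step $j$. Burkholder's inequality gives $\E\max_{k\le NT}|S_{k,i}|^4\le C$, so $\max_{k,i}|S_{k,i}|/\sqrt N\to0$ in probability. The martingale part of $\sum_j\varepsilon_j$ vanishes as before. Since $|\Gamma(w,u;\nu)|\le C(1+|w|+|u|)$, the value $\iota_k$ at step $k$ satisfies
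\[
\iota_k\le o(1)+\frac CN\sum_{j<k}\iota_j ,
\]
where $o(1)$ tends to zero in probability, uniformly in $k\le NT$. By Gronwall's inequality, $\max_{k\le NT}\iota_k\to0$ in probability.

\emph{Coupling.} Let $\eta_k^*$ be the vector $\eta(p(\mu_{k/N}))$ at step $k$. Let $V$ interpolate $N^{-1/2}\sum_{j<k}\eta_j^*$ linearly at the times $k/N$, and put $M_k=S_k-V(k/N)$. Property (ii) follows from \eqref{eq:cov}. Property (i) follows from the bounds on $\varepsilon_j$ and from $\E\max_{k\le NT}\|\eta_k^*\|^4/N^2\le C/N$.

By \eqref{eq:cov}, the martingale central limit theorem applies to $(V_i,V_j)$ along every sequence of pairs $i\ne j$, and hence uniformly over pairs. Let $\psi_1$ and $\psi_2$ be bounded and continuous. Expanding the square shows that
\[
\frac1N\sum_i\psi_1(w_{0,i},u_i)\big[\psi_2(V_i)-\E\psi_2(B\circ A)\big]\to0\quad\text{in }L^2 .
\]
Countably many such products determine weak convergence, so $\pi^N\to\pi$ weakly in probability. The bound $\E\sup_{t\le T}|V_i(t)|^4\le C$ gives convergence of the second moments. This proves (iii).
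\end{IEEEproof}

\begin{thebibliography}{13}

\bibitem{mw} L.~Meng and C.~Wang, ``Training dynamics of nonlinear contrastive learning model in the high dimensional limit,'' arXiv:2406.06909, 2024.

\bibitem{wl} C.~Wang and Y.~M. Lu, ``The scaling limit of high-dimensional online independent component analysis,'' in \emph{NeurIPS}, 2017, arXiv:1710.05384.

\bibitem{wml} C.~Wang, J.~Mattingly, and Y.~M. Lu, ``Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA,'' arXiv:1712.04332, 2017.

\bibitem{gdd} E.~\.{I}. Gen\c{c}, S.~Demir, and Z.~Do\u{g}an, ``Learnability and competition in high-dimensional multi-component ICA,'' arXiv:2605.08552, 2026.

\bibitem{ss} D.~Saad and S.~A. Solla, ``Exact solution for on-line learning in multilayer neural networks,'' \emph{Phys. Rev. Lett.}, vol.~74, p.~4337, 1995.

\bibitem{bgj} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath, ``High-dimensional limit theorems for SGD: Effective dynamics and critical scaling,'' in \emph{NeurIPS}, 2022, arXiv:2206.04030.

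\bibitem{gj} R.~Gheissari and A.~Jagannath, ``Universality of high-dimensional scaling limits of stochastic gradient descent,'' arXiv:2512.13634, 2025.

\bibitem{fw} Z.~Fan and L.~Wang, ``High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models,'' arXiv:2601.21093, 2026.

\bibitem{sz} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math., vol.~1464. Springer, 1991.

\bibitem{ta} H.~Tanaka, ``Limit theorems for certain diffusion processes with interaction,'' in \emph{Stochastic Analysis (Katata/Kyoto, 1982)}. North-Holland, 1984.

\bibitem{cdfm} M.~Coghi, J.-D. Deuschel, P.~Friz, and M.~Maurelli, ``Pathwise McKean--Vlasov theory with additive noise,'' \emph{Ann. Appl. Probab.}, vol.~30, 2020, arXiv:1812.11773.

\bibitem{vi} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

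\bibitem{ek} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\end{thebibliography}
\end{document}
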